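# Beyond Frozen-Time Analysis: Exact Slow-Variation Limits of Finite Horizon Robust Gains for One LTI Uncertainty Block

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines what frozen-time models imply about the robust performance of a slowly varying system. The plant moves once along a path of robustly stable linear time-invariant (LTI) models, with any timing of rate at most $\nu$. It is in feedback with a norm-bounded LTI uncertainty. The worst-case gain over timings and uncertainties need not tend to the worst frozen gain as $\nu\to0$, and the ratio can be arbitrarily large.

For one full block, the limit of the induced $\mathcal L_2$ gain is the $D$-scale bound with scalings that are nonincreasing along the path. This value is a lower bound at every rate. Every larger value is certified, at small rates, by a finite horizon integral quadratic constraint (IQC) test. For a scalar block, second-order all-pass perturbations suffice for the lower bound. For a scalar block and a scalar output, the limit of the $\mathcal L_2$-to-Euclidean gain is given by a concave quadratic program. With two blocks the monotone bound can be conservative. If the motion may reverse, constant scalings give the exact limit for up to two blocks under a small-gain assumption.

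## 1. Introduction

Systems that follow a finite-time trajectory, such as launch vehicles and robots, are often assessed by $\mu$ analysis at frozen instants. Seiler, Moore, Meissen, Arcak and Packard [1] proposed finite horizon IQC conditions for the underlying linear time-varying (LTV) model as a replacement. Their conditions are sufficient. They leave open how far the true gain is from the frozen value and from the IQC bound, and how to construct worst-case perturbations.

This paper answers these questions in the regime where frozen analysis is most trusted, that of slow variation. For each fixed perturbation $\Delta$, the gain does tend to the frozen gain. However, the admissible rate depends on $\Delta$. A lightly damped LTI perturbation can store energy on one part of the trajectory and release it on a later part, however slowly the plant moves. Thus the slow limit and the supremum over $\Delta$ do not commute.

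The main contribution is the exact slow limit of both metrics studied in [1]. Section 2 reviews nominal slow variation, and Section 3 states the results:

- **Induced $\mathcal L_2$ gain, one full block (Theorem 5).** The limit is obtained by requiring the frozen $D$-scales to be nonincreasing along the path. The test in [1], used with monotone time-varying multipliers, is lossless in this limit.
- **$\mathcal L_2$-to-Euclidean gain, scalar block and output (Theorem 8).** The limit is determined by the terminal model and one function of frequency that summarizes the whole path.
- **Two blocks (Theorem 9).** The monotone bound can be conservative. Under the small-gain assumption (2), constant scalings are exact if the motion may reverse.

The exact results concern the worst case over all slow timings of a given path. This matches frozen analysis, which uses no timing information. For one prescribed timing, slowed down uniformly, the one-block induced gain is determined within an explicit factor (Corollary 7). Section 4 constructs worst-case perturbations and Section 5 gives two examples.

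The most closely related exactness results concern LTI plants. There, $D$-scales are exact for LTI uncertainty with at most three full blocks, counting the performance block [2, 3]. They are exact for any number of blocks if the uncertainty may vary in time, either arbitrarily fast [4, 5] or arbitrarily slowly [6]. Here the roles in [6] are exchanged: the plant drifts and the uncertainty is exactly LTI.

Hespanha [7] showed that the gain of a known switched system with long dwell times can exceed the gain of every mode. The energy storage mechanism below is of the same kind, although the plant here varies continuously and the storage is supplied by $\Delta$. Classical slow-variation theorems [8, 9] depend on a decay rate of the system, which is not uniform over $\Delta$. Other related work includes sufficient IQC conditions for parameter-varying plants [10], numerical lower bounds on their nominal gains [11], sampled-data systems with LTI uncertainty [12], and converse IQC theorems [13].

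**Notation:** $|\cdot|$ is the Euclidean norm, or the spectral norm of a matrix. $\|\cdot\|$ is the $\mathcal L_2$ norm, or the induced norm, on the horizon under discussion. $\mathbb{RH}_\infty$ is the set of proper, stable, real rational transfer matrices. Frequencies range over the compact set $[0,\infty]$. Gains are defined with zero initial state. As in [1], $\|H\|_{2,[0,T]}$ is the supremum of $\|e\|/\|d\|$ and $\|H\|_{E,[0,T]}$ is the supremum of $|e(T)|/\|d\|$, where $e=Hd$.

## 2. Nominal Performance

### 2.1 Scheduled LTV Systems

A *path* is a family of real matrices $(A,B,C,D)(\theta)$, continuously differentiable in $\theta\in[0,1]$, with each $A(\theta)$ Hurwitz. Memoryless systems are allowed. The frozen transfer matrix is denoted by $G^\theta(s)$. A *schedule* $\theta(\cdot)$ defines the LTV system $G$:

$$
\dot x=A(\theta(t))x+B(\theta(t))u,\qquad y=C(\theta(t))x+D(\theta(t))u. \tag{1}
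$$

Let $\mathcal S^{\leftrightarrow}_\nu$ be the set of $C^1$ schedules $\theta:[0,T]\to[0,1]$, over all $T<\infty$, with $|\dot\theta|\le\nu$. A *pass* is a schedule with $\dot\theta\ge0$, $\theta(0)=0$ and $\theta(T)=1$. The set of passes in $\mathcal S^\leftrightarrow_\nu$ is $\mathcal S_\nu$. When convenient, schedules are extended to $\mathbb R$ by constants.

### 2.2 Slow Variation

The following facts are standard; compare [8, 9].

**Lemma 1.** *Let a path be given.*

1. *There is $\nu_0>0$ such that (1) is exponentially stable, uniformly over schedules of rate at most $\nu_0$.*
2. *If $\max_\theta\|G^\theta\|_\infty<\gamma$, then $\|G\|\le\gamma$ on every horizon for all schedules of sufficiently small rate.*
3. *If schedules of rate at most $\nu_0$ converge locally uniformly to a constant $\theta^*$, then the response to a fixed $\mathcal L_2$ input and initial state converges in $\mathcal L_2$ to that of $G^{\theta^*}$.*

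**Proof.** For each $\theta$ the strict Lyapunov inequality, respectively the strict bounded real inequality, has a solution $P\succ0$. That solution remains valid near $\theta$. A partition of unity therefore gives a smooth solution $P(\theta)$ with a uniform margin. Along a schedule $\dot P=O(\nu)$, which proves statements 1 and 2.

For statement 3, let $x$ be the frozen state. The state error is driven by $(A(\theta(t))-A(\theta^*))x+(B(\theta(t))-B(\theta^*))u$. This tends to zero in $\mathcal L_2$ by dominated convergence, so statement 1 applies. The output equation is handled in the same way. ∎

## 3. Robust Performance

### 3.1 Uncertain LTV Systems

Partition the input as $u=(w,d)$ and the output as $y=(v,e)$, with corresponding blocks $G_{11},G_{12},G_{21},G_{22}$. The loop $w=\Delta v$ defines the map $F_u(G,\Delta)$ from $d$ to $e$. The uncertainty has $r$ full LTI blocks of arbitrary dimensions:

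$$
\mathbf\Delta:=\{\operatorname{diag}(\Delta_1,\dots,\Delta_r):\ \Delta_i\in\mathbb{RH}_\infty,\ \|\Delta_i\|_\infty\le1\}.
$$

It is assumed throughout that

$$
\rho:=\max_\theta\|G_{11}^\theta\|_\infty<1. \tag{2}
$$

For $r=1$ this is the usual condition for robust stability of every frozen model. For $r\ge2$, any $\theta$-independent $D$-scale can be absorbed into $G$ before (2) is imposed. Assumption (2) makes every loop well-posed. The worst-case gain is

$$
\Gamma(\nu):=\sup_{\theta(\cdot)\in\mathcal S_\nu}\ \sup_{\Delta\in\mathbf\Delta}\|F_u(G,\Delta)\|_{2,[0,T]}.
$$

Define $\Gamma^\leftrightarrow(\nu)$ in the same way with $\mathcal S_\nu^\leftrightarrow$. Define $\Gamma_E(\nu)$ with $\mathcal S_\nu$ and the $\mathcal L_2$-to-Euclidean gain. All three are nondecreasing in $\nu$. Hence a lower bound proved for small rates holds for all rates.

Fix $\gamma>0$, $\omega$ and $\theta$. For a complex vector $\xi=(w,d)$ set $(v,e)=G^\theta(j\omega)\xi$ and

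$$
q_0(\xi):=|e|^2-\gamma^2|d|^2,\qquad q_i(\xi):=|v_i|^2-|w_i|^2\quad(i=1,\dots,r).
$$

The usual $D$-scale inequality, with scalings $m_i>0$, is

$$
q_0(\xi)+\sum_{i=1}^r m_i\,q_i(\xi)<0\qquad\text{for all }\xi\ne0. \tag{3}
$$

**Definition 2.** Each number below is the infimum of those $\gamma$ for which, at every $\omega\in[0,\infty]$, there are scalings $m_i(\theta)$ of the stated type that satisfy (3) for all $\theta$.

| Bound | Dependence of $m_i$ on $\theta$ |
|---|---|
| $\gamma_{\rm fr}$ | arbitrary |
| $\gamma_\to$ | continuous and nonincreasing |
| $\gamma_\leftrightarrow$ | constant |

Clearly $\gamma_{\rm fr}\le\gamma_\to\le\gamma_\leftrightarrow$, and (2) makes all three finite. For $r\le2$, $\gamma_{\rm fr}$ is the worst-case frozen gain [2, 3].

### 3.2 Monotone IQCs

Let $\psi:=[1,\ (s+1)^{-1},\dots,(s+1)^{-n}]^T$. Let $z$ stack the filtered signals $(\psi\otimes I)v_i$ and $(\psi\otimes I)w_i$, and define

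$$
M(t):=\operatorname{diag}_i\big(M_i(t)\otimes I,\ -M_i(t)\otimes I\big).
$$

For LTI uncertainty, [1] uses constant $M_i\succeq0$, following [14]. Averaging these constraints over horizons gives time-varying ones.

**Lemma 3.** *Let each $M_i$ be $C^1$ with $\dot M_i\preceq0$ and $M_i(T)\succeq0$. If $\Delta\in\mathbf\Delta$ and $w=\Delta v$, then $\int_0^Tz^TMz\,dt\ge0$.*

**Proof.** A scalar filter $a^T\psi$ commutes with $\Delta_i$, which is a contraction on every horizon. This proves the claim on every horizon for $M_i=aa^T$, and hence for constant $M_i\succeq0$. In general write $M_i(t)=M_i(T)+\int_t^T(-\dot M_i(\tau))\,d\tau$ and exchange the integrals. ∎

Let $\dot x=\mathcal Ax+\mathcal Bu$ now denote the plant extended by the filters. The differential linear matrix inequality (DLMI) of [1, Theorem 6] requires $P(T)\succeq0$ and, for some $\epsilon>0$ and all $(t,x,u)$,

$$
x^T\dot Px+2x^TP(\mathcal Ax+\mathcal Bu)+|e|^2-\gamma^2|d|^2+z^TMz\le-\epsilon(|x|^2+|u|^2). \tag{4}
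$$

Integration and Lemma 3 then give $\|F_u(G,\Delta)\|_{2,[0,T]}<\gamma$.

The following approximation fact is used several times.

**(F)** Every continuous nonnegative function on $[0,\infty]$ is a uniform limit of functions $|h(j\omega)|^2$, where $h$ is a real polynomial in $1/(s+1)$ and $1/h\in\mathbb{RH}_\infty$.

Indeed, one can approximate the function by a strictly positive polynomial in $1/(1+\omega^2)$ and take its spectral factor.

**Theorem 4.** *Let $r$ be arbitrary and $\gamma>\gamma_\to$. There are $n$, $\nu>0$ and smooth $M_i(\theta)$, $P(\theta)$ that satisfy the hypotheses of Lemma 3 and the DLMI along every pass in $\mathcal S_\nu$. If $\gamma>\gamma_\leftrightarrow$, the same holds on $\mathcal S^\leftrightarrow_\nu$ with constant $M_i$.*

**Proof.** Inequality (3) is strict and affine in $m$. A partition of unity in $\omega$ gives solutions $m_i(\omega,\theta)$ that are jointly continuous and nonincreasing in $\theta$. Small uniform perturbations of these functions still satisfy (3).

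The Bernstein polynomials of $m_i$ in $\theta$ converge uniformly to $m_i$. The one of degree $N$ equals

$$
m_i(\omega,1)+\sum_{l=0}^{N-1}\Big[m_i\big(\omega,\tfrac lN\big)-m_i\big(\omega,\tfrac{l+1}N\big)\Big]\phi_l(\theta),\qquad
\phi_l(\theta):=\sum_{p=0}^{l}\binom Np\theta^p(1-\theta)^{N-p}.
$$

Each $\phi_l$ is nonincreasing with $\phi_l(1)=0$, and each bracket is nonnegative. Apply (F) to the coefficients. Then (3) holds with $m_i=\psi^*M_i(\theta)\psi$, where

$$
M_i(\theta)=a_ia_i^T+\sum_l\phi_l(\theta)\,a_{il}a_{il}^T,\qquad 1/(a_i^T\psi)\in\mathbb{RH}_\infty .
$$

For fixed $\theta$, the matrix $\mathcal A$ is Hurwitz. The form $|e|^2-\gamma^2|d|^2+z^TMz$ is negative definite on the subspace $x=(j\omega I-\mathcal A)^{-1}\mathcal Bu$ for every $\omega\in[0,\infty]$. By the strict KYP lemma [15], (4) without the $\dot P$ term has a symmetric solution. A partition of unity gives a smooth $P(\theta)$ with a uniform margin. Thus (4) holds for small $\nu$.

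It remains to show $P(1)\succeq0$. Freeze $\theta=1$, so that $M_i=a_ia_i^T$, and start from any extended state. Set $d=0$ and choose $w_i$ to hold the output of the filter $a_i^T\psi$ driven by $w_i$ at zero. This filter is biproper with stable zero dynamics, so $w$ and $x$ decay to zero. Along this trajectory $z^TMz\ge0$. Hence $x^TP(1)x$ is nonincreasing, and its initial value is nonnegative.

For constant scalings the terms $a_{il}$ are absent. The last argument then gives $P(\theta)\succeq0$ for all $\theta$. ∎

### 3.3 Robust Induced $\mathcal L_2$ Gain

The main result is the converse of Theorem 4 for one block. Let $\gamma_2(\omega,\theta_1,\theta_2)$ be the infimum of those $\gamma$ for which (3) holds at $\theta_1$ and $\theta_2$ with scalings $m(\theta_1)\ge m(\theta_2)>0$. This is a semidefinite program in three scalar variables.

**Theorem 5.** *Assume (2) and $r=1$. Then $\Gamma(\nu)\ge\gamma_\to$ for every $\nu>0$, and*

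$$
\lim_{\nu\to0}\Gamma(\nu)=\gamma_\to=\sup_{\omega}\ \sup_{\theta_1\le\theta_2}\gamma_2(\omega,\theta_1,\theta_2).
$$

The proof is in Section 4. Frozen analysis checks only the pairs with $\theta_1=\theta_2$. The correct test checks all ordered pairs, and no larger groups of instants are needed. Every level above $\gamma_\to$ is certified for slow passes by one IQC and one storage function. Every level below it is violated, at every rate bound, by an LTI perturbation.

**Corollary 6.** *If the block is scalar, Theorem 5 remains true with $\mathbf\Delta$ replaced by the all-pass family*

$$
\Delta(s)=\frac{s^2-2as+\omega^2}{s^2+2as+\omega^2},\qquad a,\omega>0. \tag{5}
$$

The next corollary, proved in Appendix A, concerns a single prescribed timing.

**Corollary 7.** *Assume (2) and $r=1$. Let $\vartheta$ be a pass on $[0,1]$. Let $\Gamma_T$ be the worst-case induced gain over $\mathbf\Delta$ for the schedule $\vartheta(t/T)$. Then*

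$$
\frac{1-\rho}{2-\rho}\,\gamma_\to\le\liminf_{T\to\infty}\Gamma_T\le\limsup_{T\to\infty}\Gamma_T\le\gamma_\to .
$$

No such two-sided estimate holds with $\gamma_{\rm fr}$. For example, let $v=b(\theta)d$ and $e=a(\theta)w$, with $a$ and $b$ nonzero and the support of $b$ preceding that of $a$. Then $\rho=0$ and $\gamma_{\rm fr}=0<\gamma_\to$.

### 3.4 Robust $\mathcal L_2$-to-Euclidean Gain

For a scalar block define

$$
c(\omega):=\max_{\theta\in[0,1]}\frac{|G^\theta_{12}(j\omega)|^2}{1-|G^\theta_{11}(j\omega)|^2}.
$$

This is the largest energy that a unit of disturbance energy at frequency $\omega$ can deposit in $\Delta$ anywhere on the path. For $\delta\in\mathbf\Delta$ define, using the terminal model $G^1$,

$$
J(\delta):=\frac1{2\pi}\int_{-\infty}^\infty\Big(|F_u(G^1,\delta)|^2+c\,|G^1_{21}|^2\frac{1-|\delta|^2}{|1-G^1_{11}\delta|^2}\Big)\,d\omega .
$$

**Theorem 8.** *Assume (2). Let $v$, $w$ and $e$ be scalar, and let $G^1_{21}$ and $G^1_{22}$ be strictly proper. Set $\gamma_E^2:=\sup_{\delta\in\mathbf\Delta}J(\delta)$. Then $\Gamma_E(\nu)\ge\gamma_E$ for every $\nu>0$, and $\lim_{\nu\to0}\Gamma_E(\nu)=\gamma_E$.*

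The proof is in Appendix B. The first term of $J$ is the frozen answer. The second accounts for energy stored earlier on the trajectory. Taking $e$ to be a linear functional of the state gives the limiting support function of the robust reachable set.

The supremum is a convex problem. Substitute $Q=\delta/(1-G^1_{11}\delta)$. The integrand becomes

$$
|G^1_{22}+G^1_{21}QG^1_{12}|^2+c\,|G^1_{21}|^2\big(|1+G^1_{11}Q|^2-|Q|^2\big),
$$

which is concave in $Q$ by the definition of $c$. The constraint becomes $|Q|\le|1+G^1_{11}Q|$ on the imaginary axis, which is convex by (2). Conversely, any $Q\in\mathbb{RH}_\infty$ obeying this constraint has $\operatorname{Re}(G^1_{11}Q)\ge-1/2$. Hence $\delta=Q/(1+G^1_{11}Q)$ belongs to $\mathbf\Delta$.

### 3.5 Two Uncertainty Blocks

**Theorem 9.**

1. *There is a path satisfying (2), with two scalar blocks, for which $\sup_\nu\Gamma(\nu)<\gamma_\to$.*
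2. *For every path satisfying (2) with $r\le2$, $\Gamma^\leftrightarrow(\nu)\ge\gamma_\leftrightarrow$ for every $\nu>0$, and $\lim_{\nu\to0}\Gamma^\leftrightarrow(\nu)=\gamma_\leftrightarrow$.*

Statement 1, proved in Section 5.2, shows that $r=1$ cannot be dropped from Theorem 5. Statement 2 is proved in Appendix C. It covers the same block counts for which $D$-scales are exact in LTI robust performance [3].

## 4. Worst-Case Perturbations

### 4.1 Reduction to Two Instants

**Lemma 10.** *Let $r=1$ and fix $\omega$ and $\gamma$. A continuous nonincreasing solution of (3) exists if and only if each pair $\theta_1\le\theta_2$ admits solutions $m(\theta_1)\ge m(\theta_2)>0$. If a pair admits none, there are vectors $\xi_1,\xi_2$, not both zero, with*

$$
q_0(\xi_1)+q_0(\xi_2)\ge0,\qquad q_1(\xi_1)\ge0,\qquad q_1(\xi_1)+q_1(\xi_2)\ge0. \tag{6}
$$

*Here the forms of $\xi_l$ are evaluated at $\theta_l$.*

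**Proof.** The condition on pairs is clearly necessary. Assume it holds. The solutions of (3) at $\theta$ form an open interval $(m_-(\theta),m_+(\theta))$. By strictness, $m_-$ is upper semicontinuous and $m_+$ is lower semicontinuous. Moreover $m_+(\theta_1)>m_-(\theta_2)$ for $\theta_1\le\theta_2$. By compactness there is $\eta>0$ with $m_+(\theta_1)>m_-(\theta_2)+\eta$ whenever $\theta_1\le\theta_2+\eta$.

Let $\bar m(t)$ be the supremum of $m_-(\theta')$ over $\theta'\in[0,1]$ with $\theta'\ge t$. For $t\in[\theta-\eta,\theta]$ it satisfies $m_-(\theta)\le\bar m(t)\le m_+(\theta)-\eta$. Thus

$$
m(\theta):=\frac\eta2+\frac1\eta\int_{\theta-\eta}^\theta\bar m(t)\,dt
$$

is a continuous nonincreasing solution.

For the last claim, let $W\subset\mathbb R^3$ be the set of values of the three left sides in (6) over $|\xi_1|^2+|\xi_2|^2=1$. The subsets obtained with $\xi_2=0$ and with $\xi_1=0$ are convex by the Toeplitz–Hausdorff theorem. The set $W$ is the union of the segments joining them, so it is compact and convex. If $W$ misses the nonnegative orthant, separation and a small perturbation give $\alpha_0,\alpha_1,\alpha_2>0$ with $\alpha^Ty<0$ on $W$. Then $m(\theta_1)=(\alpha_1+\alpha_2)/\alpha_0$ and $m(\theta_2)=\alpha_2/\alpha_0$ satisfy (3). ∎

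### 4.2 Narrowband Signals

By Lemma 1 and (2), $\nu_0$ can be chosen so that $\|G\|$ is uniformly bounded and $\|G_{11}\|\le(1+\rho)/2$ for rates at most $\nu_0$. Suppose such a loop has gain at most $\gamma_0$. Take any input $u=(w,d)$ of $G$, and let $f:=w-\Delta v$ be its *residual*. Then $w=(I-\Delta G_{11})^{-1}(f+\Delta G_{12}d)$, and hence

$$
\|u\|\le k(\|d\|+\|f\|),\qquad \|e\|\le\gamma_0\|d\|+k\|f\|. \tag{7}
$$

The constant $k$ depends only on the path. The bounds also hold for complex signals, since complexification preserves operator norms.

Let $\mathcal U\subseteq\mathbf\Delta$. Call a stable causal LTI system $\delta$, with complex coefficients, *attainable from* $\mathcal U$ if for each $\omega\in(0,\infty)$ there are $\Delta_L\in\mathcal U$ with

$$
\Delta_L(j\omega+j\Omega/L)\to\delta(j\Omega)\quad\text{as }L\to\infty,\ \text{for all }\Omega\in\mathbb R .
$$

Three cases are needed.

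- Every block-diagonal, stable, complex rational contraction is attainable from $\mathbf\Delta$. Put $H_L(s)=\delta(L(s-j\omega))/(1+\sqrt L(s-j\omega))$ and take
$$
\Delta_L(s)=\frac{H_L(s)+\overline{H_L(\bar s)}}{1+1/(\omega\sqrt L)} .
$$
At each frequency one term of the numerator has norm at most $1$ and the other at most $1/(\omega\sqrt L)$.
- Every block-diagonal contraction that is a polynomial in $e^{-s}$ is attainable from $\mathbf\Delta$. First replace $e^{-s}$ by the all-pass $((2n-s)/(2n+s))^n$ with $n=\lceil L\rceil$, and then use the same formula.
- The system $(s-1)/(s+1)$ is attainable from the family (5), with $a=1/L$.

The next lemma transfers (7) to signal envelopes. On that time scale the plant is memoryless and may jump.

**Lemma 11.** *Let $\nu\le\nu_0$. Assume the gain is at most $\gamma_0$ for all passes in $\mathcal S_\nu$ and all $\Delta\in\mathcal U$. Let $\delta$ be attainable from $\mathcal U$, let $\omega\in[0,\infty]$, and let $\vartheta:\mathbb R\to[0,1]$ be a nondecreasing step function with finitely many jumps. For complex $u=(w,d)\in\mathcal L_2(\mathbb R)$ put*

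$$
(v,e)(\tau):=G^{\vartheta(\tau)}(j\omega)\,u(\tau),\qquad f:=w-\delta v .
$$

*Then (7) holds on $(-\infty,\tau_f]$ for every $\tau_f\le\infty$. If the gain bound holds on all of $\mathcal S_\nu^\leftrightarrow$, then $\vartheta$ need not be monotone.*

**Proof.** By continuity it suffices to treat $0<\omega<\infty$, $\tau_f<\infty$, and smooth $u$ with compact support away from the jumps. Shift time, and change $\vartheta$ outside this support, so that the support lies in $\tau>0$ and $\vartheta$ runs from $0$ at $\tau=0$ to $1$.

Smooth each jump of $\vartheta(t/L)$ over an interval of fixed length. This gives an admissible schedule. For large $L$ the input $u_L(t):=L^{-1/2}e^{j\omega t}u(t/L)$ vanishes on these intervals.

Let $X(\tau):=(j\omega I-A(\vartheta(\tau)))^{-1}B(\vartheta(\tau))u(\tau)$. The signal $L^{-1/2}e^{j\omega t}X(t/L)$ satisfies the state equation up to an error of norm $\|X'\|/L$. By Lemma 1, the output equals $L^{-1/2}e^{j\omega t}(v,e)(t/L)$ up to $O(1/L)$ in $\mathcal L_2$. By Plancherel's theorem and dominated convergence, $\Delta_L$ maps $L^{-1/2}e^{j\omega t}v(t/L)$ to $L^{-1/2}e^{j\omega t}(\delta v)(t/L)$ up to $o(1)$. By causality, (7) holds for $u_L$ on $[0,L\tau_f]$. Let $L\to\infty$. ∎

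### 4.3 Proof of Theorem 5

Theorem 4 gives $\lim_{\nu\to0}\Gamma(\nu)\le\gamma_\to$, and Lemma 10 gives the formula in terms of pairs. Suppose $\Gamma(\nu)\le\gamma_0<\gamma<\gamma_\to$ for some $\nu\le\nu_0$. Then (6) holds at some frequency $\omega$. It suffices to construct an envelope $u\ne0$ with $f=0$ and $\|e\|\ge\gamma\|d\|$, because this contradicts Lemma 11.

*Case 1: at some $\theta$ there is $\xi\neq0$ with $q_0(\xi)\ge0$ and $q_1(\xi)\ge0$.* Choose a constant contraction $\delta$ with $\delta v=w$. Take $\vartheta\equiv\theta$ and $u=\xi\,\mathbf 1_{[0,1]}$.

*Case 2: there is no such vector.* Then (6) gives, in order, $\xi_1\ne0$, $q_0(\xi_1)<0$, $q_0(\xi_2)>0$ and $q_1(\xi_2)<0$. Multiply $\xi_2$ by a factor of at least one so that

$$
q_1(\xi_1)=-q_1(\xi_2)=:b>0,\qquad q_0(\xi_1)+q_0(\xi_2)\ge0. \tag{8}
$$

Thus the energy $b$ is to be stored at $\theta_1$ and released at $\theta_2$.

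Let $\zeta_l=(v_l,w_l)$ be the uncertainty signals belonging to $\xi_l$, and put $[\zeta,\zeta']:=v^*v'-w^*w'$. Define

$$
\beta:=\frac{[\zeta_1,\zeta_2]}b,\qquad
\zeta'=(v',w'):=\frac{\zeta_2-\beta\zeta_1}{\sqrt{1+|\beta|^2}},\qquad
a:=\frac\beta{\sqrt{1+|\beta|^2}} .
$$

Then $[\zeta_1,\zeta']=0$, $[\zeta',\zeta']=-b$, $|a|<1$, and

$$
\zeta_1+\lambda\zeta'=(1-a\lambda)\zeta_1+\lambda\sqrt{1-|a|^2}\,\zeta_2\qquad(\lambda\in\mathbb C). \tag{9}
$$

The next step is the lurking isometry argument of interpolation theory [16]. The vectors $(v_1,0)$, $(v',\sqrt b)$ have the same Gram matrix as $(w_1,\sqrt b)$, $(w',0)$. Hence a contraction $U=\begin{bmatrix}U_{11}&U_{12}\\U_{21}&U_{22}\end{bmatrix}$ maps the first pair to the second. Since $U_{21}v_1=\sqrt b\ne0$, the scalar $U_{22}$ has modulus less than one. The function

$$
\varphi(\lambda):=U_{11}+\lambda U_{12}(1-\lambda U_{22})^{-1}U_{21}
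$$

is therefore analytic and contractive on the closed unit disc. The identity $U(v_1+\lambda v',\lambda\sqrt b)=(w_1+\lambda w',\sqrt b)$ gives $\varphi(\lambda)(v_1+\lambda v')=w_1+\lambda w'$.

Set $\lambda=(1-s)/(1+s)$ and $\delta(s):=\varphi(\lambda)$. Define pulses $p_1,p_2$ by their two-sided Laplace transforms:

$$
\hat p_1=\frac{\sqrt2}{1-s},\qquad
\hat p_2=\hat p_1\,\frac{\lambda\sqrt{1-|a|^2}}{1-a\lambda}=\frac{\sqrt2}{1+s}\,\frac{\sqrt{1-|a|^2}}{1-a\lambda}.
$$

Then $p_1$ is supported on $\tau\le0$ and $p_2$ on $\tau\ge0$. Both have unit norm, because the functions $\sqrt2\lambda^n/(1+s)$, $n\in\mathbb Z$, are orthonormal.

Take $\vartheta=\theta_1$ for $\tau<0$ and $\vartheta=\theta_2$ for $\tau\ge0$, with $u=p_1\xi_1+p_2\xi_2$. By (9), the transform of $(v,w)$ is a scalar multiple of $\zeta_1+\lambda\zeta'$. Hence $w=\delta v$. Finally, $\|e\|^2-\gamma^2\|d\|^2=q_0(\xi_1)+q_0(\xi_2)\ge0$. ∎

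### 4.4 Proof of Corollary 6

Repeat the preceding argument with $\mathcal U$ equal to the family (5) and $\delta=(s-1)/(s+1)$. This system has the realization $\dot x=-x+\sqrt2v$, $w=v-\sqrt2x$. For numbers $(v,w)$ with $|v|\ne|w|$ define

$$
\sigma:=\frac{v+w}{v-w},\qquad p(\tau):=\frac{\sqrt2\,e^{\sigma\tau}}{v-w}.
$$

The input $pv$, the output $pw$ and the state $e^{\sigma\tau}$ satisfy the realization. Also $\operatorname{Re}\sigma=(|v|^2-|w|^2)/|v-w|^2$. Thus the energy of $p$ on the half-line where it decays is $1/\big||v|^2-|w|^2\big|$.

In Case 2, use the pulse of $(v_1,w_1)$ on $\tau<0$ and the pulse of $(v_2,w_2)$ on $\tau>0$. The state is continuous and square integrable, so $f=0$. By (8), both pulses have energy $1/b$, and hence $\|e\|\ge\gamma\|d\|$.

In Case 1, if $v=0$ then $w=0$ and any pulse gives $f=0$. Otherwise take $u=p\xi$ on $(-\infty,0]$, where $p$ is the pulse of $(v,(1-\eta)w)$ and $0<\eta<1$. The residual on this horizon is $\eta pw$. Apply Lemma 11 with $\tau_f=0$, divide (7) by $\|p\|$ and let $\eta\to0$. This gives the same contradiction. ∎

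## 5. Examples

### 5.1 A First-Order Plant

Let $0<\rho<1$ and consider

$$
\dot x=-x+w+d,\qquad v=-\rho(1-\theta)x,\qquad e=\theta x .
$$

Its frozen models are mixed-sensitivity problems with sensitivity $\theta$ and complementary sensitivity $1-\theta$. A pass corresponds to fading out a controller. Inequality (3) is hardest to satisfy at $\omega=0$, where it reads

$$
\big(\theta^2+m\rho^2(1-\theta)^2\big)\Big(\frac1m+\frac1{\gamma^2}\Big)<1 .
$$

The infimum of the left side over $m$ is $(\theta/\gamma+\rho(1-\theta))^2$. Hence $\gamma_{\rm fr}=1$.

The endpoints require $m(0)<\gamma^2(1-\rho^2)/\rho^2$ and $m(1)>\gamma^2/(\gamma^2-1)$, with $\gamma>1$. These allow $m(0)\ge m(1)$ exactly when $\gamma^2>1/(1-\rho^2)$. A constant $m$ then works for all $\theta$ by convexity. Theorem 5 gives

$$
\lim_{\nu\to0}\Gamma(\nu)=(1-\rho^2)^{-1/2}.
$$

This is $5/3$ for $\rho=0.8$ and is unbounded as $\rho\to1$.

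The direction of travel matters. For $\gamma>1$ and small $\eta>0$, the increasing function $m(\theta)=\gamma(\theta+\eta)/(\rho(1-\theta)+\eta)$ satisfies (3). The reversed path therefore has slow limit $1$, although it consists of the same frozen models. For that path $\gamma_\to=1<\gamma_\leftrightarrow$, so monotone scalings strictly improve on constant ones.

For the terminal gain of the original path, $c(\omega)=\rho^2/(\omega^2+1-\rho^2)$ and $J$ is maximized by $\delta=0$. Theorem 8 gives $\gamma_E^2=1/(2\sqrt{1-\rho^2})$. The frozen terminal model predicts $1/2$.

### 5.2 Two Blocks on a Single Pass

This example proves statement 1 of Theorem 9. Let $a(\theta):=(2\theta-1)^2$ and $u=(w_1,w_2,d)$. Define the memoryless plant

$$
p:=\tfrac12a(\theta)\,u_0^Tu,\qquad (v_1,v_2,e)=p\,y_0 .
$$

Here $u_0=(0,1,1)$ and $y_0=(1,1,0)$ for $\theta\le\frac12$, while $u_0=(1,-1,0)$ and $y_0=(0,1,1)$ for $\theta>\frac12$. Assumption (2) holds with $\rho=1/\sqrt2$. Evaluating (3) at $\xi=u_0$ at the two endpoints gives $m_1(0)<\gamma^2$ and $m_1(1)>1$. Hence $\gamma_\to\ge1$.

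Since $0\le a\le1$, the inequality $|u-pu_0|^2\le|u|^2-|v|^2-|e|^2$ holds at each time. In closed loop it follows that

$$
\|u-pu_0\|^2\le\|d\|^2-\|e\|^2 .
$$

Thus every gain is at most one. Suppose a sequence of passes, perturbations and inputs has $\|d\|=1$ and $\|e\|\to1$. Write $\approx$ for equality up to an $\mathcal L_2$ error that tends to zero. Split $p=p_-+p_+$ into its parts on $\{\theta\le\frac12\}$ and on the later interval $\{\theta>\frac12\}$. Then $e=p_+$, $d\approx p_-$, and

$$
\Delta_1p_-\approx p_+,\qquad \Delta_2(p_-+p_+)\approx p_--p_+ .
$$

By causality, $\Delta_2p_-\approx p_-$ on the earlier interval. Since $\Delta_2$ is a contraction, this holds on the whole horizon. Hence $\Delta_2p_+\approx-p_+$. Scalar LTI systems commute, so

$$
p_+\approx\Delta_1\Delta_2p_-=\Delta_2\Delta_1p_-\approx-p_+ .
$$

This contradicts $\|p_+\|\to1$. Therefore $\sup_\nu\Gamma(\nu)<1\le\gamma_\to$. ∎

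## 6. Conclusions

Frozen-time analysis can underestimate the worst-case gain under LTI uncertainty at every rate of variation. For one full block, the exact slow limit over all timings is obtained by making the $D$-scales nonincreasing along the trajectory, and finite horizon IQC analysis attains it. For a scalar block, second-order all-pass perturbations suffice and the limiting reachable set has a convex description. The exact limit for one prescribed timing, and for a single pass with two or more blocks, is not determined here.

## A. Proof of Corollary 7

The upper bound follows from Theorem 4. Define

$$
g:=\max_\theta\|G_{22}^\theta\|_\infty,\qquad h:=\max_{\omega,\ \theta_1\le\theta_2}|G_{21}^{\theta_2}(j\omega)|\,|G_{12}^{\theta_1}(j\omega)| .
$$

It suffices to show $\liminf\Gamma_T\ge\max(g,h)$ and $\gamma_\to\le g+h/(1-\rho)$.

The choice $\Delta=0$ and Lemma 1 give $\liminf\Gamma_T\ge g$. Next fix $0\le\tau_1<\tau_2<1$ and $\Delta_0\in\mathbf\Delta$, and let $\Delta=e^{-sT(\tau_2-\tau_1)}\Delta_0$. The gain with this $\Delta$ is at most $\Gamma_T$ for large $T$. Indeed, the all-pass approximations of the delay converge strongly, and by the Neumann series so do the closed loops.

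Apply a compactly supported signal $d$ starting at time $T\tau_1$, and observe $e$ on $[T\tau_2,T\tau_2+R]$. For large $T$, the terms containing $\Delta$ more than once vanish on this window, and $G_{22}d$ tends to zero there. By Lemma 1, the shifted output converges on $[0,R]$ to $G_{21}^{\vartheta(\tau_2)}\Delta_0G_{12}^{\vartheta(\tau_1)}d$. Take suprema over $R$, $d$, $\Delta_0$, $\tau_1$ and $\tau_2$. Since every constant complex contraction is attainable, $\liminf\Gamma_T\ge h$.

Now let $\gamma<\gamma_\to$ and take $\xi_l=(w_l,d_l)$ satisfying (6). Put $\alpha_l=|G_{21}^{\theta_l}(j\omega)|$ and $\beta_l=|G_{12}^{\theta_l}(j\omega)|$. The last two inequalities in (6) imply

$$
|w_1|^2\le\frac{\beta_1^2|d_1|^2}{(1-\rho)^2},\qquad
|w_1|^2+|w_2|^2\le\frac{\beta_1^2|d_1|^2+\beta_2^2|d_2|^2}{(1-\rho)^2}.
$$

In particular $d=(d_1,d_2)\ne0$. Add these inequalities with weights $\max(\alpha_1^2-\alpha_2^2,0)$ and $\alpha_2^2$. This gives $\alpha_1^2|w_1|^2+\alpha_2^2|w_2|^2\le h^2|d|^2/(1-\rho)^2$. The first inequality in (6) now yields $\gamma\le g+h/(1-\rho)$. ∎

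## B. Proof of Theorem 8

### B.1 The Transposed System

Partition $B$, $C$ and $D$ according to $(w,d)$ and $(v,e)$. Along the reversed schedule $\theta(T-t)$ consider

$$
\begin{aligned}
\dot{\tilde x}&=A^T\tilde x+C_1^T\tilde w, & \tilde x(0)&=C_2(1)^T,\\
\tilde v&=B_1^T\tilde x+D_{11}^T\tilde w, & y&=B_2^T\tilde x+D_{12}^T\tilde w,\qquad \tilde w=\Delta\tilde v .
\end{aligned}
$$

Integrating the derivative of $\tilde x(T-t)^Tx(t)$ gives

$$
e(T)=\int_0^Ty(T-t)^Td(t)\,dt+(\tilde v*\Delta v-\Delta\tilde v*v)(T).
$$

The last term is zero. Hence the $\mathcal L_2$-to-Euclidean gain is the norm of $y$ on $[0,T]$.

Drop the tildes, extend the reversed schedule by the constant $0$, and work on $[0,\infty)$. This can only increase $\|y\|$. For the schedules in Section B.3, the norm on $[0,\infty)$ is a limit of gains of passes, because a pass may dwell at $\theta=0$.

Let $H$ denote the zero-state map from $w$ to $(v,y)$. Its frozen transfer functions are $G^\theta_{11}$ and $(G_{12}^\theta)^T$. The frozen free response at $\theta=1$ has transforms $G^1_{21}$ and $(G^1_{22})^T$. By Lemma 1 and (2), for small rates the closed-loop signals are uniformly bounded in $\mathcal L_2$. Moreover, a trial input with residual $f$ has an output within a uniform constant times $\|f\|$ of the closed-loop $y$.

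### B.2 Upper Bound

Take passes with rates tending to zero and any $\Delta_n\in\mathbf\Delta$, with closed-loop signals $(w_n,v_n,y_n)$. Along a subsequence, $w_n$ converges weakly to some $w$. By Montel's theorem, $\Delta_n$ may also be assumed to converge pointwise in $\operatorname{Re}s>0$ to a real $H_\infty$ contraction $\delta$.

Let $(v,y)$ be the response to $w$ of the system frozen at $\theta=1$, including its initial state. Put $w_n':=w_n-w$ and $(v_n',y_n'):=H_nw_n'$. By Lemma 1,

$$
(v_n,y_n)=(v,y)+(v_n',y_n')+o(1)\quad\text{in }\mathcal L_2 .
$$

On bounded intervals $H_n$ converges in norm to the frozen operator. Hence $(v_n',y_n')$ tends weakly to zero. Laplace transforms therefore converge pointwise, and $\hat w=\delta\hat v$. It follows that $\hat v=G^1_{21}/(1-G^1_{11}\delta)$ and $\hat y=F_u(G^1,\delta)^T$.

Let $\eta>0$. By (F), choose $\Psi$ with $\Psi^{\pm1}\in\mathbb{RH}_\infty$ and $c<|\Psi|^2<c+\eta$. Then $|G_{11}^\theta|^2+|G^\theta_{12}|^2/|\Psi|^2<1$ for all $\theta$ and $\omega$. Apply Lemma 1 to $\operatorname{diag}(\Psi,I)H\Psi^{-1}$. For large $n$ it gives

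$$
\|y_n'\|^2\le\|\Psi w_n'\|^2-\|\Psi v_n'\|^2 .
$$

Also $\|\Psi w_n\|\le\|\Psi v_n\|$, since $\Psi$ commutes with $\Delta_n$. Weak convergence removes all cross terms, so

$$
\limsup_n\|y_n\|^2\le\|y\|^2+\|\Psi v\|^2-\|\Psi w\|^2\le J(\delta)+\eta\|v\|^2 .
$$

Every real $H_\infty$ contraction is an almost everywhere limit of rational strict contractions. To see this, take scaled Fejér means after a Cayley transform. By dominated convergence, $J(\delta)\le\gamma_E^2$. Hence $\lim_{\nu\to0}\Gamma_E(\nu)\le\gamma_E$.

### B.3 Lower Bound for $\delta=0$

Let $p$ be the signal with transform $G^1_{21}$, and let $\eta>0$. Partition the frequencies into intervals $I_1,\dots,I_N$ such that one value $\theta_i$ attains $c$ to within $\eta$ throughout $I_i$. Number the intervals so that $\theta_1\ge\dots\ge\theta_N$. By (F), there are $\chi_i\in\mathbb{RH}_\infty$ with $\sum_i|\chi_i|\le1$ whose moduli approach the indicators of $\{|\omega|\in I_i\}$ almost everywhere.

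Fix such filters and an integer $K$. Put $L_i:=(K+1)^{i-1}L$ and

$$
\Delta:=\sum_i\chi_ie^{-sL_i},\qquad
w:=\sum_i\sum_{l=1}^Ke^{-slL_i}\chi_i^{\,l}\,(G_{11}^{\theta_i})^{l-1}p .
$$

Let the reversed schedule equal $1$ on $[0,L/4]$, equal $\theta_i$ on $[L_i-L/4,\,KL_i+L/4]$, and end at $0$. For large $L$ this can be done with rate at most $\nu$.

By Lemma 1, as $L\to\infty$ the plant acts on each term of $w$ as the corresponding frozen model. The terms also become orthogonal to each other and to the free response. Therefore

$$
v=p+\sum_{i,l}e^{-slL_i}(\chi_iG^{\theta_i}_{11})^lp+o(1),
$$

$$
\|y\|^2\to\frac1{2\pi}\int\Big(|G^1_{22}|^2+\sum_{i,l}|G_{12}^{\theta_i}|^2\,|\chi_i|^{2l}\,|G_{11}^{\theta_i}|^{2l-2}\,|G^1_{21}|^2\Big)d\omega .
$$

In $w-\Delta v$, everything cancels except the last echo of each band and the cross terms between bands. Thus

$$
\|w-\Delta v\|\le N\rho^K\|p\|+\frac1{1-\rho}\sum_{i\ne i'}\|\chi_i\chi_{i'}p\|+o(1).
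$$

Replacing the delays by rational all-pass functions puts $\Delta$ in $\mathbf\Delta$ and changes the residual arbitrarily little. Now take limits in the following order: $L\to\infty$, $K\to\infty$, the $|\chi_i|$ tend to the indicators, and $\eta\to0$. The residual vanishes, and $\Gamma_E(\nu)^2\ge J(0)$ follows.

### B.4 Lower Bound for General $\delta$

It suffices to treat rational $\delta$ with $\|\delta\|_\infty<1$. The classical Darlington embedding reduces this case to the previous one. Write $\delta=b/a$ with $a$ Hurwitz, and put $a^\sim(s):=a(-s)$. Factor $aa^\sim-bb^\sim=gg^\sim$. Then

$$
\Lambda:=\frac1a\begin{bmatrix}b&g\\ g^\sim&-b^\sim\end{bmatrix}
$$

is stable and unitary on the imaginary axis. Connect it to the original plant by $(w,v')=\Lambda(v,w')$. For each $\Delta'\in\mathbf\Delta$, the relation $w'=\Delta'v'$ produces a map from $v$ to $w$ that belongs to $\mathbf\Delta$. Hence $\Gamma_E$ for $G$ is at least $\Gamma_E$ for the combined plant $G'$ from $(w',d)$ to $(v',e)$.

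Let $\kappa:=(1-|\delta|^2)/|1-\delta G_{11}|^2$. The frozen models satisfy

$$
1-|G_{11}'|^2=\kappa(1-|G_{11}|^2),\quad |G_{12}'|^2=\kappa|G_{12}|^2,\quad |G_{21}'|^2=\kappa|G_{21}|^2,\quad G_{22}'=F_u(G,\delta).
$$

Their state matrices are Hurwitz by the small-gain theorem. Thus $G'$ satisfies the hypotheses of Theorem 8 and has the same function $c$. Its cost at zero equals $J(\delta)$. Section B.3 gives $\Gamma_E(\nu)^2\ge J(\delta)$. ∎

## C. Proof of Theorem 9, Statement 2

Theorem 4 gives the upper bound. For the lower bound take $r=2$, with the second block possibly empty. Suppose $\Gamma^\leftrightarrow(\nu)\le\gamma_0<\gamma<\gamma_\leftrightarrow$ for some $\nu\le\nu_0$.

At some $\omega$ no constant scaling satisfies (3). By separation, the convex hull of the values of $(q_0,q_1,q_2)$ over all $\theta$ and all unit vectors meets the nonnegative orthant. Hence there are pairs $(\theta_l,\xi_l)$, $l=1,\dots,S$, with

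$$
\sum_l|\xi_l|^2=1,\qquad \sum_lq_i(\xi_l)\ge0\quad(i=0,1,2).
$$

Stack $\zeta_l:=(\xi_l,G^{\theta_l}(j\omega)\xi_l)$, and regard the $q_i$ as fixed Hermitian forms in $(w,d,v,e)$. Let $\eta>0$ and $\tilde q_2:=q_2+\eta^2|u|^2$, where $u=(w,d)$.

### C.1 A Stopped Martingale

An LTI perturbation requires $q_1,q_2\ge0$ at each frequency, and not only on average. The following construction achieves this up to a small residual. The use of a free complex phase for one of the constraints is borrowed from [17].

Let $\varepsilon_n$ be independent fair signs. Set $Z_0=0$ and $Z_n=Z_{n-1}+\varepsilon_n\phi_n\zeta_{l(n)}$, where $l(n)\equiv n\pmod S$. The number $\phi_n$ has unit modulus and depends only on earlier signs. It is chosen so that the cross term in $q_1(Z_n)$ vanishes. Put $Y_t:=Z_{tS}$. Then $q_1(Y_t)=t\sum_lq_1(\zeta_l)\ge0$ for every outcome.

Let $\sigma$ be the first $t\ge1$ with $\tilde q_2(Y_t)\ge0$. Cross terms have zero mean, so every Hermitian form $q$ satisfies

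$$
\mathbb E\,q(Y_{\sigma\wedge t})=\mathbb E(\sigma\wedge t)\sum_lq(\zeta_l). \tag{10}
$$

Before stopping, $\tilde q_2\le0$, and the increments of $Y$ are bounded. Hence $\tilde q_2(Y_{\sigma\wedge t})\le C(1+|Y_{\sigma\wedge t}|)$ for a constant $C$. Apply (10) to $\tilde q_2$ and to the squared norm. This gives

$$
\eta^2\,\mathbb E(\sigma\wedge t)\le C+C'\sqrt{\mathbb E(\sigma\wedge t)} .
$$

Therefore $\mathbb E\sigma<\infty$, and the stopped martingale converges in mean square. Fix $t\ge1$ with $\mathbb E\big(|Y_t|^2\mathbf 1_{\sigma>t}\big)\le\eta^2$, and let $Z:=Y_{\sigma\wedge t}$.

For each outcome choose a block-diagonal contraction $\delta$ that minimizes $|f|$, where $f=w-\delta v$. The first block has zero residual. The second has residual at most $\eta|u|$ if $\sigma\le t$, and at most $|Z|$ otherwise. By (10),

$$
\mathbb E|u|^2\ge1,\qquad \mathbb E|f|^2\le2\eta^2\,\mathbb E|u|^2,\qquad \mathbb E|e|^2\ge\gamma^2\,\mathbb E|d|^2 . \tag{11}
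$$

### C.2 Conversion to a Schedule

The vector $Z$ depends on $N=tS$ signs. Label the outcomes by $a\in\mathbb Z/2^N\mathbb Z$, with $\varepsilon_n$ determined by the $n$-th least significant binary digit of $a$. Define the periodic sequence

$$
\zeta[i]:=2^{-N}\sum_aZ(a)\,e^{2\pi j\,ai/2^N},\qquad i\in\mathbb Z .
$$

The $n$-th increment of the stopped process is $\zeta_{l(n)}$ times a scalar function that changes sign under $a\mapsto a+2^{n-1}$. Its transform is therefore supported on the odd multiples of $2^{N-n}$. These sets are disjoint for different $n$. Hence each $\zeta[i]$ is a scalar multiple of a single $\zeta_l$.

Set $\vartheta=\theta_l$ on the corresponding interval $[i,i+1)$. Then $\zeta[\lfloor\tau\rfloor]$, truncated to $R$ periods, is an input/output envelope of the kind in Lemma 11.

Let $\lambda_a:=e^{-2\pi ja/2^N}$ and consider the block-diagonal polynomial

$$
\varphi_K(\lambda):=\sum_a\delta(a)\Big(\frac{1+\bar\lambda_a\lambda}2\Big)^K .
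$$

As $K\to\infty$, $\varphi_K(\lambda_a)\to\delta(a)$, and the norm of $\varphi_K$ on the unit circle is at most $1+o(1)$. After normalization, $\varphi_K(e^{-s})$ is attainable.

Apply Lemma 11, divide (7) by $\sqrt R$, and let $R\to\infty$ and then $K\to\infty$. The edge effects vanish because $\varphi_K$ is a polynomial. By Parseval's identity, (7) holds for the norms $(\mathbb E|\cdot|^2)^{1/2}$. Combining this with (11) gives

$$
(\gamma-\gamma_0)\|d\|\le\sqrt2\,k\eta\|u\|,\qquad \|u\|\le k\|d\|+\sqrt2\,k\eta\|u\| .
$$

For sufficiently small $\eta$ these inequalities force $u=0$, which contradicts (11). ∎
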